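\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tauvec}{\pmb{\tau}}

\begin{document}

\title{Approximation Thresholds for Co-Optimizing Defense Placement and Markov Chain Patrols\\ on Unweighted Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the stochastic surveillance Stackelberg game, a defender divides a budget of attack durations among the nodes of a graph and patrols it with a first-order Markov chain. The attacker knows the chain and sees the patroller. We determine how well this joint design can be approximated on arbitrary $n$-node graphs with unit travel times. For any fixed target capture probability in $(0,1)$, the smallest sufficient budget can be approximated in polynomial time within a factor $O(n\log n)$ on strongly connected digraphs and $O(n^{1/3}\log^2 n)$ on connected undirected graphs. Unless $\mathrm{P}=\mathrm{NP}$, neither exponent of $n$ can be lowered. Both algorithms spread the defenses evenly. On digraphs it is also NP-hard, for every fixed $\varepsilon\in(0,1)$, to tell whether a given budget permits certain capture or a capture probability of at most $\exp(-n^{1-\varepsilon})$.
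\end{abstract}

\begin{IEEEkeywords}
Approximation algorithms, computational complexity, Markov chains, Stackelberg games, surveillance.
\end{IEEEkeywords}

\section{Introduction}

\subsubsection*{Problem Description \& Motivation}
A facility can be protected by making attacks slower and by patrolling it better. The two decisions are coupled, since a hardened location needs fewer visits. John, D\'iaz-Garc\'ia, Duan, Marden, and Bullo~\cite{John23} proposed to make them together. In their model, the defender buys an attack duration for each node from a common budget and then commits to a Markov chain patrol. They give designs for complete and complete bipartite graphs, and they leave general topologies for future work. Buildings and road networks are sparse, so the general case is the one that arises in practice. This paper asks what an efficient algorithm can guarantee there.

\subsubsection*{Literature Review}
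Duan, Paccagnan, and Bullo~\cite{Duan21} analyze the game with equal attack durations on complete, star, and line graphs. The package RoSSO~\cite{RoSSO} treats the joint design on general graphs by gradient steps and greedy placement, without a performance guarantee. Exact optimization is hard because certain capture with all durations equal to $n$ amounts to a Hamiltonian cycle; see~\cite{Basilico12} for reductions of this kind. That observation alone gives no substantial gap. We are not aware of earlier polynomial inapproximability results for this game.

A related literature designs chains with small mean hitting times. Patel, Agharkar, and Bullo~\cite{Patel15} obtain a convex program by restricting to reversible chains. Breen and Kirkland~\cite{Breen17} study how a digraph constrains the largest mean hitting time, and Yang \emph{et al.}~\cite{Yang24} note that minimizing this quantity is open. Every connected undirected graph carries an explicit chain with mean hitting times $O(n^2)$~\cite{Ikeda09}. This gives an $O(n)$-approximation of the budget, which is the best earlier guarantee we know for all undirected graphs. Recent work adds memory to the chain and reports large gains on sparse graphs~\cite{John26}.

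Our proofs use several existing ideas. The directed reduction chains copies of a disjoint paths instance, as Bj\"orklund, Husfeldt, and Khanna~\cite{BHK04} did for longest paths. Our estimates rest on the potential theory of nonreversible chains~\cite{AldousFill,GL14}. The slowdown behind the undirected reduction is a discrete analog of Taylor dispersion~\cite{Taylor53}. The undirected algorithm uses nowhere-zero flows~\cite{Seymour81,Younger83} and heavy paths~\cite{ST83}.

\subsubsection*{Contributions}
We work in the model of~\cite{John23}, with first-order chains and unit travel times. The objective is the smallest budget that achieves a fixed capture probability $\mu\in(0,1)$. For every fixed $\varepsilon>0$ we prove the following approximation factors.
\begin{center}
\begin{tabular}{lcc}
\hline
Graphs & Polynomial time & NP-hard\\
\hline
Directed & $O(n\log n)$ & $n^{1-\varepsilon}$\\
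Undirected & $O(n^{1/3}\log^2 n)$ & $n^{1/3-\varepsilon}$\\
\hline
\end{tabular}
\end{center}
Both algorithms give all nodes the same duration. Hence, unless $\mathrm{P}=\mathrm{NP}$, no efficient placement rule achieves a better worst-case exponent than the uniform one. We also obtain: (i) an exponential hardness gap for the capture probability on digraphs, which already holds in the game of~\cite{Duan21}; (ii) an upper bound on the capture probability of undirected graphs that accounts for their topology; and (iii) the same two thresholds for minimizing the largest mean hitting time.

\section{Preliminaries}

Let $\G=(\mathcal V,\mathcal E)$ be a strongly connected digraph with $n\ge2$ nodes. We call $\G$ \emph{undirected} if the reverse of every arc is an arc. Self-loops do not matter: our strategies use none, and our bounds remain valid if they are added. A \emph{block} of an undirected graph is a bridge or a maximal 2-connected subgraph. Constants in asymptotic notation may depend on a fixed target probability $\mu$.

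\subsection{Markov Chains}
A patrol strategy is a stochastic matrix $P$ supported on $\mathcal E$. The hitting time $T_{ij}\ge1$ is the number of steps that an agent starting at $i$ takes to next arrive at $j$.

A \emph{circulation} is a nonnegative function $f$ on the arcs such that $\sum_j f_{ij}=\sum_j f_{ji}=:f_i$ for all $i$. Write $|f|=\sum_i f_i$. If the support of $f$ is connected, then $p_{ij}=f_{ij}/f_i$ is an irreducible chain on that support, with stationary distribution $\pi_i=f_i/|f|$. Every irreducible chain arises in this way. The \emph{resistance} between distinct nodes is
\begin{equation}
R(s,t)=\frac{\E T_{st}+\E T_{ts}}{|f|},
\end{equation}
and $R(s,s)=0$. It is a metric and satisfies~\cite[Ch.~2]{AldousFill}
\begin{equation}\label{eq:escape}
1/R(s,t)=f_s\,\Prob(T_{st}<T_{ss}).
\end{equation}

The \emph{potential} $h_i$ is the probability of reaching $t$ before $s$ from $i$, with $h_s=0$ and $h_t=1$. Setting $c=1/R(s,t)$, we have
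\begin{equation}\label{eq:harmonic}
\sum\nolimits_j f_{ij}(h_j-h_i)=
\begin{cases}c,&i=s,\\-c,&i=t,\\0,&\text{otherwise.}\end{cases}
\end{equation}
The value at $t$ follows because the left sides sum to zero. Multiplying \eqref{eq:harmonic} by $h_i$ and summing gives the energy identity
\begin{equation}\label{eq:energy}
\sum\nolimits_{i,j}f_{ij}(h_j-h_i)^2=2c.
\end{equation}
Summing \eqref{eq:harmonic} over a set $S$ with $s\in S$ and $t\notin S$ gives
\begin{equation}\label{eq:cut}
c=\sum\nolimits_{i\in S,\,j\notin S}(f_{ij}h_j-f_{ji}h_i).
\end{equation}

We use two operations that preserve resistances.

\emph{Gluing.} Suppose that the supports of two circulations share exactly one node. In their sum, the resistances within either support are unchanged, because the potential extends by a constant to the other support. Resistances add across the shared node, because mean hitting times do.

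\emph{Tracing.} For a set $U$ of nodes and $i,j\in U$, let $g_{ij}$ be $f_i$ times the probability that the next node of $U$ visited after $i$ is $j$. Then $g$ is a circulation on $U$. By~\eqref{eq:escape} it has the same resistances as $f$.

The next lemma shows that an arc contributes little resistance when it carries nearly all the flow out of its tail.

\begin{lemma}[Resistance Along a Path]\label{lem:path}
Consider a simple path from $s$ to $t$ made of arcs with positive flow, each pointing in either direction. For an arc $e$ of the path with tail $u$, let $\rho_e=1/f_e$. If $u\notin\{s,t\}$, we may instead let $\rho_e=(f_u-f_e)/f_e^2$. Then $R(s,t)\le4\sum_e\rho_e$.
\end{lemma}
\begin{proof}
Let $\Delta_e$ be the change of $h$ along $e$, and let $Q_u=\sum_j f_{uj}(h_j-h_u)^2$. Clearly $\Delta_e^2\le Q_u/f_e$. If $u\notin\{s,t\}$, then \eqref{eq:harmonic} and Cauchy--Schwarz over the other arcs leaving $u$ give $f_e^2\Delta_e^2\le(f_u-f_e)Q_u$. Thus $\Delta_e^2\le\rho_eQ_u$ for either choice. Each node is the tail of at most two arcs of the path. By~\eqref{eq:energy},
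\[
1\le\Bigl(\sum_e|\Delta_e|\Bigr)^2\le\Bigl(\sum_e\rho_e\Bigr)\cdot2\sum_uQ_u=4c\sum_e\rho_e.\qedhere
\]
\end{proof}

\subsection{Stackelberg Game}
A defense placement is a vector $\tauvec$ of positive integer attack durations. The attacker chooses a target $j$ and waits until the agent is at a node $i$ of his choice. With budget $B$, the optimal capture probability is~\cite{John23,RoSSO}
\begin{equation}\label{eq:game}
\mu^*(B)=\max_{P,\ \sum_j\tau_j\le B}\ \min_{i,j}\ \Prob(T_{ij}\le\tau_j).
\end{equation}
Let $B^*(\mu)$ be the least $B$ with $\mu^*(B)\ge\mu$. The following lemma relates these quantities to mean hitting times.

\begin{lemma}[Capture Probability and Hitting Times]\label{lem:capture}
(a) If $(P,\tauvec)$ has budget $B$ and capture probability $\mu>0$, then $P$ is irreducible, $\E T_{ij}\le\tau_j/\mu$ for all $i,j$, and $B\ge\mu n^2$.

(b) If $\E T_{ij}\le H$ for all $i,j$, then for each positive integer $k$ the uniform placement $\tau_j=k\lceil2H\rceil$ has capture probability at least $1-2^{-k}$. For the chain of a circulation $f$ on $\mathcal V$, one may take $H=|f|\max_{s,t}R(s,t)$.
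\end{lemma}
\begin{proof}
(a) The Markov property gives $\Prob(T_{ij}>k\tau_j)\le(1-\mu)^k$, which yields the first two claims. Taking $i=j$ gives $1/\pi_j\le\tau_j/\mu$, as in~\cite[Thm.~1]{John23}. Finally, $\sum_j1/\pi_j\ge n^2$.

(b) Apply Markov's inequality to $k$ consecutive windows. For the last claim, note that $\E T_{jj}\le\E T_{ji}+\E T_{ij}$ for $i\ne j$.
\end{proof}

\section{Directed Graphs}

\subsection{Patrol Strategy and Defense Placement}
We start with a simple design that applies to every digraph.

\begin{theorem}[Design for Directed Graphs]\label{thm:diralg}
Given a strongly connected digraph, one can compute in polynomial time a chain with $\E T_{ij}\le16n^2(1+\ln n)$ for all $i,j$. For fixed $\mu\in(0,1)$, this chain and a uniform placement achieve capture probability $\mu$ with budget $O(n\log n)\,B^*(\mu)$.
\end{theorem}
\begin{proof}
Fix a node $r$ and a spanning tree directed toward $r$. For each $v\ne r$, send one unit of flow from $r$ to $v$ along a shortest path and back along the tree. Then $|f|\le2n^2$. The $k$-th arc on the tree path from any node $v$ to $r$ carries at least $k$ units. Lemma~\ref{lem:path} gives $R(v,r)\le4(1+\ln n)$. Both claims follow from the triangle inequality and Lemma~\ref{lem:capture}.
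\end{proof}

\subsection{Hardness of Approximation}
We reduce from the following problem, which is NP-hard by~\cite{BHK04}, building on~\cite{FHW80}. The input is a digraph $\mathcal H$ with $N$ nodes and four distinct terminals $s_1,t_1,s_2,t_2$. In a \emph{yes-instance}, there are node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ that together contain every node. In a \emph{no-instance}, there are no node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$.

Build $\G$ from $m$ copies of $\mathcal H$, so that $n=mN$. Superscripts denote copies. For $1\le i<m$, add a \emph{forward} arc $(t_1^i,s_1^{i+1})$ and a \emph{backward} arc $(t_2^{i+1},s_2^i)$. Call this pair \emph{gate} $i$. Close the two ends with the arcs $(t_1^m,s_2^m)$ and $(t_2^1,s_1^1)$.

A \emph{segment} consists of $k+1$ consecutive gates. Its \emph{forward passage} starts with a forward crossing of its first gate and ends at the next forward crossing of its last gate. Its backward passage is defined symmetrically.

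\begin{lemma}[Slow Direction of a Segment]\label{lem:segment}
Suppose that $\mathcal H$ is a no-instance, $P$ is irreducible on $\G$, and $k\ge17$. In every segment, one of the two passages takes more than $k^2/16$ steps with probability at least $1/2$.
\end{lemma}
\begin{proof}
Number the gates of the segment $0,\dots,k$, with copy $i$ between gates $i-1$ and $i$. Let $\alpha_i$ be the probability that an agent entering copy $i$ at $s_1$ leaves it forward. Let $\beta_i$ be the probability that an agent entering at $s_2$ leaves it backward. Both are positive by irreducibility.

We claim that $\min\{\alpha_i,\beta_i\}\le1/2$. Let $\gamma(v)$ be the probability of leaving the copy forward from node $v$. If the set $\{\gamma>1/2\}$ contains no $s_1$--$t_1$ path, then an agent entering at $s_1$ must visit $\{\gamma\le1/2\}$ before leaving forward. Hence $\alpha_i\le1/2$. Likewise, if $\{\gamma\le1/2\}$ contains no $s_2$--$t_2$ path, then $\beta_i\le1/2$. The two sets are disjoint, so one of these cases occurs.

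Successive crossings of gates $0,\dots,k$ form an irreducible chain on states $(i,+)$ and $(i,-)$. State $(i-1,+)$ moves to $(i,+)$ with probability $\alpha_i$ and otherwise to $(i-1,-)$. State $(i,-)$ moves to $(i-1,-)$ with probability $\beta_i$ and otherwise to $(i,+)$. At the ends, $(0,-)$ moves to $(0,+)$ and $(k,+)$ moves to $(k,-)$. The two states of gate $i$ alternate, so they have the same stationary probability $\phi_i$. Stationarity gives $\alpha_i\phi_{i-1}=\beta_i\phi_i$.

Take the potential of this chain with $s=(0,-)$ and $t=(k,+)$. Denote its values at $(i,+)$ and $(i,-)$ by $u_i$ and $v_i$, and let $\delta_i=u_i-v_{i-1}$. Equation~\eqref{eq:harmonic} gives
\[
u_{i-1}-v_{i-1}=\alpha_i\delta_i,\qquad u_i-v_i=\beta_i\delta_i.
\]
Thus $\phi_i(u_i-v_i)$ is constant and equals $\phi_0u_0=c$. It follows that $\delta_i\ge c/\phi_i$ and
\[
(u_i+v_i)-(u_{i-1}+v_{i-1})=(2-\alpha_i-\beta_i)\delta_i\ge\frac{c}{2\phi_i}.
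\]
The left sides sum to at most $2$. By Cauchy--Schwarz, the mean number of crossings in a round trip between $s$ and $t$ is
\begin{equation}\label{eq:round}
\frac{2\sum_{i=0}^k\phi_i}{c}\ge\frac12\sum_{i=1}^k\phi_i\sum_{i=1}^k\frac1{\phi_i}\ge\frac{k^2}{2}.
\end{equation}

Suppose that each passage finishes within $k^2/16$ crossings with probability above $1/2$. From any state, some state $(i,+)$ is reached within $k+1$ crossings. The remaining time to $t$ is stochastically at most that of a full forward passage, since every such passage visits $(i,+)$. So the mean number of crossings needed to reach $t$ is at most $2(k^2/16+k+1)$. The same bound holds for $s$. For $k\ge17$ this contradicts~\eqref{eq:round}. Each crossing takes at least one step of $P$, which completes the proof.
\end{proof}

\begin{theorem}[Hardness for Directed Graphs]\label{thm:dirhard}
For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish the following cases for a strongly connected digraph:
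\begin{itemize}
\item[(a)] some chain has capture probability $1$ with $\tau_j=n$ for all $j$;
\item[(b)] $\mu^*(B)\le\exp(-n^{3-\varepsilon}/B)$ whenever $n^2\le B\le n^{3-\varepsilon}$.
\end{itemize}
\end{theorem}
\begin{proof}
Choose $m$ divisible by $4$, polynomial in $N$, and large enough that $2^{18}N^2\le n^\varepsilon$. A yes-instance makes $\G$ Hamiltonian, which gives (a). If $\G$ is not strongly connected, then $\mathcal H$ is recognized at once as a no-instance. So assume that $\G$ is strongly connected.

Let $\mathcal H$ be a no-instance, and let $(P,\tauvec)$ have budget $B\in[n^2,n^{3-\varepsilon}]$ and positive capture probability. Put $\bar\tau=4B/n$. Some node $a$ in the first $m/4$ copies and some node $b$ in the last $m/4$ copies have durations at most $\bar\tau$. Let $k=\lceil512\bar\tau/m\rceil$. Then
\[
17\le k\le\frac{2^{12}B}{nm}\le\frac m{64}.
\]
Gates $m/4,\dots,3m/4$ contain $J=\lfloor m/(2k)\rfloor\ge m/(4k)$ segments that share only end gates. By Lemma~\ref{lem:segment}, some $J'\ge J/2$ of them are slow in the same direction. By symmetry, let this direction be forward.

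The attacker attacks $b$ when the agent is at $a$. The agent must complete a forward passage of each of the $J'$ segments. The first such passages occupy disjoint time intervals, and their durations are independent by the strong Markov property. Capture requires the number of them that take more than $k^2/16$ steps to be at most
\[
\frac{16\bar\tau}{k^2}\le\frac{m}{32k}\le\frac{J'}4.
\]
By Hoeffding's inequality, this has probability at most $e^{-J'/8}$. Finally,
\[
\frac{J'}8\ge\frac m{64k}\ge\frac{nm^2}{2^{18}B}\ge\frac{n^{3-\varepsilon}}B.\qedhere
\]
\end{proof}

At $B=n^2$, the theorem separates capture probability $1$ from $\exp(-n^{1-\varepsilon})$. Case (a) uses equal durations and case (b) covers all placements. The same gap therefore holds for the game of~\cite{Duan21} with the prescribed duration $\tau=n$.

\section{Undirected Graphs}

\subsection{Upper Bound for the Capture Probability}
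In this section we define a graph parameter that limits every design. Choose a root $r$ that minimizes the size of the largest component of $\G-r$. Let $\nu(u)$ count the nodes, including $u$, all of whose paths to $r$ contain $u$. For each block $K$, let $r_K$ be its node nearest to $r$, and let $t_K$ maximize $\nu$ over its other nodes. Let $d_K$ be the distance from $r_K$ to $t_K$, and write $\nu_K=\nu(t_K)$. Define
\begin{equation}\label{eq:X}
X=n+\sum\nolimits_K\sqrt{d_K\nu_K}.
\end{equation}

\begin{theorem}[Topological Upper Bound]\label{thm:upper}
On a connected undirected graph, $\mu^*(B)\le12B/X^2$ for every budget $B$.
\end{theorem}
\begin{proof}
Let $D_K$ be the component of $\G-r_K$ that contains $t_K$. Suppose that $|D_K|>n/2$. Then $r_K=r$: otherwise the connected set $D_K\cup\{r_K\}$ avoids $r$, and $r_K$ would be a better root. Hence at most one block has $|D_K|>n/2$. Let $\sum'$ denote a sum over the other blocks.

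Take a design with budget $B$ and capture probability $\mu>0$, and let $f$ be its circulation. Every cycle lies in one block, so the restriction $f^K$ of $f$ to a block is a circulation. A round trip between $r_K$ and $t_K$ takes at least $2d_K$ steps. By gluing, $|f^K|\,R(r_K,t_K)\ge2d_K$.

Also by gluing, $R(i,j)$ is the sum of the resistances across the blocks between $i$ and $j$. It includes the term $R(r_K,t_K)$ whenever $i\notin D_K$ and $j$ is counted by $\nu_K$. Lemma~\ref{lem:capture}(a) and Cauchy--Schwarz now give
\begin{align*}
\frac{2nB}\mu&\ge|f|\sum_{i,j}R(i,j)\\
&\ge\frac n2\Bigl(\sum\nolimits'|f^K|\Bigr)\Bigl(\sum\nolimits'\nu_KR(r_K,t_K)\Bigr)\\
&\ge n\Bigl(\sum\nolimits'\sqrt{d_K\nu_K}\Bigr)^2.
\end{align*}
The omitted block contributes at most $n$ to $X$, and $n\le\sqrt{B/\mu}$. Therefore $X\le(2+\sqrt2)\sqrt{B/\mu}$, and $(2+\sqrt2)^2<12$.
\end{proof}

\subsection{Patrol Strategy on a Block}
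The following trade-off motivates our construction. A path can be patrolled back and forth from one end, at a cost that grows with its length. It can also be patrolled one way, which is fast but creates junctions on the routes it is attached to. Using the first option for paths shorter than $\ell$ leaves about $n/\ell$ junctions. By Lemma~\ref{lem:path}, a flow of size $\ell$ passes that many junctions of unit flow with resistance about $n/\ell^3$. This suggests $\ell\approx n^{1/3}$.

We need the six-flow theorem~\cite{Seymour81}: every bridgeless graph has an orientation that carries a circulation with values in $\{1,\dots,5\}$ on all edges. It can be found in polynomial time~\cite{Younger83}.

\begin{lemma}[Circulation for a Block]\label{lem:block}
Let $K$ be a block with $\sigma+1\le n$ nodes, and let $r,t$ be distinct nodes of $K$ at distance $d$. Let $\ell=\lceil n^{1/3}\rceil$, and let $\omega\ge\sigma\ell$ be an integer. One can compute in polynomial time a circulation $f$, with connected support spanning $K$, such that $|f|=O(\omega)$, $R(r,v)=O(\log n)$ for all $v\in K$, and
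\begin{equation}\label{eq:through}
R(r,t)=O\Bigl(\frac{\min\{d^2,\sigma\}}{\omega}+\frac\sigma n\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
If $K$ is a bridge, send $\omega$ units in each direction. Otherwise $K$ is 2-connected. Let the \emph{backbone} $A$ be a shortest $r$--$t$ path if $d^2\le\sigma$, and a cycle through $r$ and $t$ if $d^2>\sigma$. We first describe two tools.

\emph{Nets.} Let $S\supseteq A$ be a connected subgraph with nonnegative node weights of total at most $\Xi$, and let $\rho>0$. There is a set $U$ with $|U|\le\Xi/\rho$ such that every node has a path in $S$ to $U\cup A$ whose weight, excluding the last node, is below $\rho$. To find it, scan a spanning forest rooted at the nodes of $A$ from the leaves upward. Whenever the remaining subtree of a node has weight at least $\rho$, put that node in $U$ and delete the subtree. We call $U$ a $\rho$-net.

\emph{Ears.} Call a subgraph $S\supseteq A$ \emph{anchored} if each node $v\in S\setminus A$ has two paths in $S$ to $A$ that share only $v$. By Menger's theorem, this means that no single node other than $v$ separates $v$ from $A$. In particular, $K$ is anchored. An \emph{ear} is a path with two distinct ends in the current subgraph and all other nodes outside it. By the same criterion, adding an ear keeps a subgraph anchored.

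Given an anchored $S$ and a set $U$ of its nodes, we can grow from $A$ an anchored subgraph of $S$ that contains $U$, using at most $|U|$ ears. For each $u\in U$ not yet included, follow its two paths until they meet the current subgraph, and add the resulting ear. The result is connected, and each of its edges outside $A$ lies on a cycle. We say that it is \emph{grown} from $U$ in $S$.

\emph{Step 1: nested subgraphs.} Put $m=\sigma/\ell\le\ell^2$ and $\theta_k=16^k$. Give each node of $K\setminus A$ weight one, take an $\ell$-net, and grow $S_0$ from it in $K$. This uses at most $m$ ears, and every node of $K$ is within distance $\ell$ of $S_0$.

Suppose that $S_0\supseteq\dots\supseteq S_k$ have been built and that each $S_j$ was grown with at most $m/\theta_j^2$ ears. Let $e_j(u)$ count the ends of those ears at $u$. Then $u$ has degree at most $2+e_j(u)$ in $S_j$. Define
\begin{equation}\label{eq:load}
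\lambda_k(u)=\sum_{j\le k}\theta_je_j(u),\quad\text{so that}\quad\sum_u\lambda_k(u)\le3m.
\end{equation}
Give each node $u\in S_k$ weight $\lambda_k(u)/\theta_k^2$ and take a $768$-net. It has at most $m/\theta_{k+1}^2$ nodes. Grow $S_{k+1}$ from this net in $S_k$.

Let $\kappa=O(\log n)$ be least with $\theta_\kappa>\ell$. Then $m/\theta_\kappa^2<1$, so $S_\kappa=A$. An edge has \emph{level} $k$ if it lies in $S_k$ but not in $S_{k+1}$.

\emph{Step 2: flows.} For $k<\kappa$, let $\varphi_k$ be a six-flow on the edges of $S_k$ that are not bridges of $S_k$. Regard these as signed flows with respect to a fixed orientation, and put $\varphi=\sum_{k<\kappa}\theta_k\varphi_k$. An edge $e$ of level $k$ satisfies
\begin{equation}\label{eq:level}
\tfrac23\theta_k\le|\varphi(e)|\le6\theta_k,
\end{equation}
and $|\varphi|\le6\ell$ on every edge.

If $A$ is a cycle, add $M=12\lceil\omega/\sigma\rceil\ge12\ell$ units around it to $\varphi$. In either case, direct each edge according to the sign of $\varphi$, which gives a circulation $f$. If $A$ is a path, add $\lceil\omega/d\rceil$ units to $f$ in both directions on each edge of $A$.

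Every edge of $S_0$ now carries flow. Since $S_0$ has at most $\sigma+1+m$ edges, $|f|=O(\sigma\ell+\omega)=O(\omega)$.

\emph{Step 3: from one level to the next.} Let $v$ be a node of $S_k$ outside $S_{k+1}$. Follow its path to the net and stop at the first node $v'$ of $S_{k+1}$. All edges of this path have level $k$.

Let $u$ be an interior node of the path. All edges of $S_0$ at $u$ have level at most $k$. Apart from the two path edges, at most $e_j(u)$ of them have level $j$. By~\eqref{eq:level}, these side edges carry total flow at most $6\lambda_k(u)$. Consequently, each path arc $e$ leaving $u$ satisfies
\begin{equation}\label{eq:side}
f_u-f_e\le6\lambda_k(u).
\end{equation}
Indeed, if the other path arc enters $u$, then all remaining outflow uses side edges. If it leaves $u$, then all inflow uses side edges, so $f_u\le6\lambda_k(u)$.

Apply Lemma~\ref{lem:path}. An arc with an interior tail $u$ has $\rho_e\le14\lambda_k(u)/\theta_k^2$. These terms sum to $O(1)$ by the choice of the net. The at most two other arcs have $\rho_e=1/f_e\le3/2$. Hence $R(v,v')=O(1)$. Repeating over the levels shows that each node of $S_0$ is within resistance $O(\log n)$ of $A$.

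\emph{Step 4: the backbone.} If $A$ is a path, Lemma~\ref{lem:path} bounds the resistance between any two of its nodes by $4d^2/\omega$. If $A$ is a cycle, each of its arcs carries at least $M/2$ units, and \eqref{eq:side} holds along $A$ with $k=\kappa-1$. By~\eqref{eq:load}, the resistance between any two nodes of $A$ is then at most
\[
4\Bigl(\frac4M+\frac{18m}{(M/2)^2}\Bigr)=O\Bigl(\frac\sigma\omega+\frac\sigma{\ell^3}\Bigr).
\]
Both bounds give~\eqref{eq:through}, and both are $O(1)$.

\emph{Step 5: the remaining nodes.} Attach the nodes outside $S_0$ by a shortest-path forest rooted at $S_0$. Send $\ell$ units in both directions on each forest edge, which adds $O(\sigma\ell)$ to $|f|$. By gluing, the resistances within $S_0$ are unchanged. Each new node is within resistance $1$ of $S_0$, because the forest has depth at most $\ell$.
\end{proof}

\subsection{Patrol Strategy and Defense Placement}
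We now combine the blocks. Each block receives flow in proportion to its contribution to $X$.

\begin{theorem}[Design for Undirected Graphs]\label{thm:undalg}
Given a connected undirected graph, one can compute in polynomial time a chain with $\E T_{ij}=O(X^{4/3}\log^2n)$ for all $i,j$. For fixed $\mu\in(0,1)$, this chain and a uniform placement achieve capture probability $\mu$ with budget
\[
O\bigl(n\,B^*(\mu)^{2/3}\log^2n\bigr)\le O(n^{1/3}\log^2n)\,B^*(\mu).
\]
\end{theorem}
\begin{proof}
Let block $K$ have $\sigma_K+1$ nodes, so that $\sum_K\sigma_K=n-1$. Put $x_K=\sqrt{d_K\nu_K}+\sigma_K$. Then $\sum_Kx_K\le X$. Choose an integer $\omega_K$ between $2X^{1/3}x_K$ and $4X^{1/3}x_K$. Since $X\ge n$, we have $\omega_K\ge\sigma_K\lceil n^{1/3}\rceil$. Apply Lemma~\ref{lem:block} to $K,r_K,t_K,\omega_K$, and let $f$ be the sum of the resulting circulations. Then $|f|=O(X^{4/3})$.

Fix a node $v$. By gluing, $R(r,v)$ is a sum over the blocks on the way from $r$ to $v$. Each such block $K$ is entered at $r_K$ and left at some node $u$, where $u=v$ in the last block.

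If $u\ne t_K$, then $\nu(u)\le\nu(r_K)/2$ by the choice of $t_K$. There are at most $\log_2n$ such blocks, so together they contribute $O(\log^2n)$.

If $u=t_K$, we use~\eqref{eq:through}. Drop the subscript $K$. Since $d\le\sigma$, we have $\sqrt{d(\nu+\sigma)}\le x$. Therefore
\begin{align*}
\frac{\min\{d^2,\sigma\}}\omega
&\le\frac{d^{2/3}\sigma^{2/3}}{X^{1/3}\sqrt{d(\nu+\sigma)}}\\
&=\Bigl(\frac{\sqrt{d(\nu+\sigma)}}X\Bigr)^{1/3}\Bigl(\frac\sigma{\nu+\sigma}\Bigr)^{2/3}\\
&\le\frac xX+\frac\sigma{\nu+\sigma}.
\end{align*}
The terms $x/X$ sum to at most one, and so do the terms $\sigma/n$ in~\eqref{eq:through}. Moreover $\nu(r_K)\ge\nu_K+\sigma_K$, so
\[
\frac{\sigma_K}{\nu_K+\sigma_K}\le\ln\frac{\nu_K+\sigma_K}{\nu_K}\le\ln\frac{\nu(r_K)}{\nu(t_K)}.
\]
Since $\nu$ decreases from the entry to the exit of every block, these logarithms sum to at most $\ln n$.

Thus $R(r,v)=O(\log^2n)$, and Lemma~\ref{lem:capture}(b) gives the hitting time bound. The budget is $O(nX^{4/3}\log^2n)$. To finish, use $X^2\le12B^*(\mu)/\mu$ from Theorem~\ref{thm:upper} and $B^*(\mu)\ge\mu n^2$.
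\end{proof}

\subsection{Hardness of Approximation}
In this section we show that the exponent $1/3$ cannot be lowered unless $\mathrm{P}=\mathrm{NP}$. The reduction uses long paths to force one-way traffic.

A \emph{thread} is a path whose interior nodes have no other neighbors. The net flow of a circulation is the same on all edges of a thread. We call its absolute value the \emph{drift}. The \emph{traversal rate} from an end $a$ to the other end $b$ is $f_a$ times the probability that the agent steps from $a$ into the thread and reaches $b$ before returning to $a$.

\begin{lemma}[Traversal Rates of a Thread]\label{lem:thread}
Consider a thread with $k$ edges, total flow at most $w$, and drift $D$. Let $g^+$ and $g^-$ be its traversal rates along and against the drift. Then $g^-\le w/k^2$ and $g^+=g^-+D\le w/k$.
\end{lemma}
\begin{proof}
Number the nodes $0,\dots,k$ along the drift. Put $a_i=f_{i-1,i}$ and $b_i=f_{i,i-1}$, so that $a_i=b_i+D$. Let $h_i$ be the probability of reaching $0$ before $k$ from $i$, with $h_0=1$ and $h_k=0$. By~\eqref{eq:harmonic}, the quantity $b_ih_{i-1}-a_ih_i$ does not depend on $i$. It equals $g^-$ at $i=k$ and $g^+-D$ at $i=1$. Hence $g^+=g^-+D$ and
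\[
g^-\le b_i(h_{i-1}-h_i)\quad\text{for all }i.
\]
If $g^->0$, taking square roots, summing, and applying Cauchy--Schwarz gives $k\sqrt{g^-}\le\sqrt w$. Finally, $g^+\le b_i+D=a_i$ for all $i$, so $g^+\le w/k$.
\end{proof}

\begin{theorem}[Hardness for Undirected Graphs]\label{thm:undhard}
For every fixed $\varepsilon\in(0,1/3)$, it is NP-hard to distinguish the following cases for a connected undirected graph:
\begin{itemize}
\item[(a)] some chain has $\E T_{ij}\le6n$ for all $i,j$;
\item[(b)] $\mu^*(B)\le B/n^{7/3-\varepsilon}$ for every budget $B$.
\end{itemize}
\end{theorem}
\begin{proof}
We reduce from 3-SAT. Given a formula with $p$ variables, define a gadget as follows.
\begin{itemize}
\item It has a \emph{hub} $z$, nodes $y_0,\dots,y_p$, a node for each literal, and a node for each clause.
\item Both literals of variable $k$ are adjacent to $y_{k-1}$, $y_k$, and $z$.
\item Each clause node is adjacent to its three literals. It is also joined to $z$ by a \emph{clause edge}.
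\end{itemize}
Take $m=\ell^2$ copies, where $\ell\ge3$ is chosen below. Copy $i$ also owns two \emph{rails}, namely the edges $z^{i-1}z^i$ and $y_p^{i-1}y_0^i$. For $i=1$, both rails start at one extra node $o$. Add a closing edge $z^my_p^m$. Call this graph the \emph{skeleton}, and let $N\ge5$ be the number of edges of a gadget with its rails.

Obtain $\G$ by replacing every rail and every clause edge with a thread of $3\ell$ edges. Then $\ell^3\le n\le4N\ell^3$.

\emph{Satisfiable formulas.} Fix a satisfying assignment. Send one unit around the cycle that runs from $o$ through all hubs, crosses the closing edge, and returns through the nodes $y_k$ and the false literals. In each copy, send one unit from $z$ to each true literal and back. For each clause, send one unit from $z$ along its thread, then to one of its true literals, and back to $z$.

This circulation covers all nodes and has $|f|\le2n$. The additional cycles meet the main cycle only at their hubs. By gluing, distinct nodes of the main cycle are at resistance $1$. From any other node, the agent surely reaches the hub before returning, so \eqref{eq:escape} gives resistance at most $1$ to the hub. All resistances are thus at most $3$, which proves (a).

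\emph{Unsatisfiable formulas.} Take a design with budget $B$ and capture probability $\mu>0$. Scale its circulation so that $|f|=m\ell=\ell^3$. Call a copy \emph{good} if its total flow is at most $8\ell$ and its durations sum to at most $8B/m$, with its threads included in both counts. At least $3m/4$ copies are good.

In each thread of a good copy, mark a node that has duration at most $8B/(m\ell)$ and lies at least $\ell$ edges from both ends. By Lemma~\ref{lem:capture}(a), the resistance between any two marked nodes is at most
\begin{equation}\label{eq:Rbar}
\bar R:=\frac{16B}{\mu\ell^6}.
\end{equation}
We will prove that $\bar R\ge\ell/(12N)$. We may assume that $\bar R\le\ell/16$, since the claim holds otherwise. Put $\eta=1/(2\bar R)$.

\emph{Step 1: every thread of a good copy has drift at least $\eta$.} Let the thread have drift $D$ and marked node $v$. To reach a marked node in another thread, the agent must traverse one of the two parts of this thread that meet at $v$. One such traversal is along the drift and the other is against it. By~\eqref{eq:escape} and Lemma~\ref{lem:thread},
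\[
1/\bar R\le D+8\ell/\ell^2\le D+\eta.
\]
Hence $D\ge\eta$. Lemma~\ref{lem:thread} also shows that both traversal rates of the whole thread are below $3$. In particular, $\eta\le D<3$.

Let $s$ and $t$ be marked nodes in the first and the last good copy. Let $g$ be the trace of $f$ on the skeleton nodes together with $s$ and $t$. Call the other good copies \emph{inner}. There are at least $m/2$ of them. In an inner copy, $g$ equals $f$ on the unsubdivided edges and equals the traversal rates on the rails and clause edges.

\emph{Step 2: the two rails exchange traffic.} Fix an inner copy. Call a skeleton edge $ab$ of its gadget \emph{strong} if $g_{ab}+g_{ba}\ge\eta/N$. We claim that a path of strong edges joins $y_0$ to $z$.

Suppose not, and let $C$ be the component of $y_0$ under strong edges. The rail at $y_0$ has drift at least $\eta$. The gadget edges leaving $C$ carry less than $\eta$ in total. Conservation of flow therefore requires a second rail at $C$. Since $z\notin C$, this forces $y_p\in C$.

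All clause edges are strong by Step 1, so $C$ contains no clause node. A path in $C$ from $y_0$ to $y_p$ must then visit a literal of every variable. For each variable, choose a literal in $C$ and make it false.

Now consider any clause. Its thread has drift at least $\eta$, so one of the three edges from the clause node to its literals is strong. That literal is joined to $z$ by strong edges and thus lies outside $C$. Its negation was therefore made false, and the clause is satisfied. This contradicts unsatisfiability and proves the claim.

\emph{Step 3: each inner copy consumes energy.} Let $h$ be the potential of $g$ for $s$ and $t$, and let $c=1/R(s,t)\ge1/\bar R$. For an inner copy $i$, let $Q^i$ be the part of the sum~\eqref{eq:energy} that comes from its gadget and its two rails. Step 2 and Cauchy--Schwarz give
\[
|h(z^i)-h(y_0^i)|\le N\sqrt{Q^i/\eta}.
\]
The two rails of copy $i$ form a cut between $s$ and $t$. Write each of them as $ab$ with $b$ in copy $i$. Equation~\eqref{eq:cut} becomes
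\[
c=\sum_{ab}(g_{ab}-g_{ba})h_b+\sum_{ab}g_{ba}(h_b-h_a).
\]
The two net flows in the first sum are opposite, and all rates are below $3$. Hence
\[
c\le3\,|h(z^i)-h(y_0^i)|+\sqrt{6Q^i}\le4N\sqrt{Q^i/\eta},
\]
where we used $\eta<3$ and $N\ge5$. Summing over the inner copies and applying~\eqref{eq:energy},
\[
2c\ge\frac m2\cdot\frac{\eta c^2}{16N^2}.
\]
Thus $\bar R\ge1/c\ge\ell^2/(128N^2\bar R)$, which gives $\bar R\ge\ell/(12N)$.

Combining this bound with~\eqref{eq:Rbar} and $\ell^3\ge n/(4N)$ yields
\[
\mu\le\frac{192NB}{\ell^7}\le192N(4N)^{7/3}\frac B{n^{7/3}}.
\]
Choose $\ell$ polynomial in $N$ with $192N(4N)^{7/3}\le\ell^{3\varepsilon}$. Since $\ell^{3\varepsilon}\le n^\varepsilon$, case (b) follows.
\end{proof}

The four design and hardness theorems combine as follows.

\begin{corollary}[Approximation Thresholds]\label{cor:main}
Fix $\mu\in(0,1)$ and $\varepsilon>0$. For first-order chains and unit travel times, $B^*(\mu)$ can be approximated in polynomial time within $O(n\log n)$ on strongly connected digraphs and within $O(n^{1/3}\log^2n)$ on connected undirected graphs. Approximation within $n^{1-\varepsilon}$ and $n^{1/3-\varepsilon}$, respectively, is NP-hard. The same statements hold for $H^*=\inf_P\max_{i,j}\E T_{ij}$.
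\end{corollary}
\begin{proof}
Lemma~\ref{lem:capture}(b) gives $H^*=\Omega(B^*(\mu)/n)$. In Theorems~\ref{thm:diralg} and~\ref{thm:undalg}, the budget is a constant multiple of $n$ times the hitting time bound. These theorems therefore give the stated factors for both objectives.

For hardness, we may assume $\varepsilon<1/3$. Apply Theorems~\ref{thm:dirhard} and~\ref{thm:undhard} with $\varepsilon/2$. In case (a), $B^*(\mu)=O(n^2)$ and $H^*=O(n)$. In case (b), $B^*(\mu)$ is $\Omega(n^{3-\varepsilon/2})$ and $\Omega(n^{7/3-\varepsilon/2})$, respectively. The resulting gaps exceed the stated factors for large $n$.
\end{proof}

\section{Example}
Consider a row of $k$ undirected cycles, each of length $2d$. Consecutive cycles share one node, and the two shared nodes of a cycle are opposite each other. Then $n=k(2d-1)+1$.

The bound $\mu\le\min_j\pi_j\tau_j$ of~\cite{John23} gives only $B^*(\mu)\ge\mu n^2$. For large $k$, however, a constant fraction of the blocks have $d_K=d$ and $\nu_K=\Omega(n)$. Hence $X=\Omega(n\sqrt k)$, and Theorem~\ref{thm:upper} gives $B^*(\mu)=\Omega(kn^2)$. Conversely, one unit of flow around each cycle gives $|f|\le2n$ and resistances at most $k$. Thus $B^*(\mu)=\Theta(kn^2)$ for fixed $\mu\in(0,1)$. Theorem~\ref{thm:upper} is tight up to a constant on this family, whose optimal budgets range from order $n^2$ to order $n^3$.

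\section{Conclusions}
We studied the joint choice of defense placement and first-order Markov chain patrol on arbitrary graphs with unit travel times. For a fixed target capture probability in $(0,1)$, and assuming $\mathrm{P}\ne\mathrm{NP}$, the best exponent of $n$ in a polynomial-time approximation of the budget is $1$ for digraphs and $1/3$ for undirected graphs. A uniform placement attains both exponents.

The undirected hardness depends on the lack of memory. An agent that can follow a depth-first tour captures with certainty using a budget below $2n^2$. This gives a computational reason to consider lifted chains~\cite{John26} on sparse graphs. Our hardness results extend to models with travel times or prescribed durations, since the hard instances are special cases of both. We have not given matching algorithms for those models.

\end{document}
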